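# Exact Imitation of I.I.D. Sums by Controlled I.I.D. Processes, with an Application to Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A controller draws each term of a sum from one of finitely many i.i.d. sources, after seeing the earlier terms. We ask for which distributions $Q$ the sum can be given exactly the law of an i.i.d. sum with marginal $Q$. Stationary policies give the mixtures of the sources. With feedback, the relevant condition is that the moment generating function of $Q$ be a mixture of those of the sources, with weights that may depend on the argument. If the sum may start from a random point, this condition is necessary and sufficient for scalar sources and for finitely supported lattice sources, and a strict form of it is always sufficient. If the sum starts from the origin, complex zeros create a second obstruction. For lattice distributions with a common finite support and no boundary degeneracy, there is no third. On a given support of at least $d+2$ points spanning $\mathbb Z^d$, it follows that $d+2$ sources can imitate an open set of distributions, while $d+1$ never can. As an application we obtain sequential designs that are statistically equivalent to repetitions of an unavailable experiment.

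## 1 Introduction

Cramér's theorem expresses the large deviations of an i.i.d. sum through the moment generating function (m.g.f.) of one term. Shimkin [15] extended it to controlled i.i.d. processes, where each term comes from a source chosen by a controller who has seen the earlier terms. He showed that stationary policies, which pick the source by a fixed lottery, attain the slowest decay of $P\{\overline X_n\in\Gamma\}$, and also the fastest when $\Gamma$ is convex. For non-convex sets feedback can do better. These results treat one set at a time, on the exponential scale. Here we consider the whole law of the sum, and allow no error.

A stationary policy produces an i.i.d. sum whose marginal is a mixture of the sources. *Which other i.i.d. sums can the controller produce?* Since feedback makes the terms dependent, one might expect none. Yet Example 5.1 exhibits three dice with faces $0,1,2$, each of variance greater than $1/2$, and a rule under which the total of $n$ rolls is exactly Binomial$(2n,1/2)$ for every $n\ge2$.

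The answer is as follows. Let $\Lambda$ be the logarithmic m.g.f. of the target, and $\Lambda_q$ that of the mixture with weights $q$. Stationary policies require $\Lambda(\lambda)=\Lambda_q(\lambda)$. Feedback relaxes this to
$$\Lambda(\lambda)=\Lambda_{q(\lambda)}(\lambda).$$
When a random starting point is allowed, this identity characterizes the attainable targets in the scalar and finite lattice cases (Theorem 4.1). In general it suffices that $\Lambda$ lie strictly between the envelopes of the sources (Theorem 4.2). When the sum starts from the origin, a divisibility condition must be added (Theorem 5.1). That condition makes $d+2$ the critical number of sources (Theorem 5.2). For instance, three suitable dice, with any number of faces, can imitate every die in an open set.

The closest probabilistic results that we know compare two *uncontrolled* sums by an *inequality*. Strict ordering of m.g.f.'s yields stochastic dominance in large samples or after adding independent noise [1], [12]. Strict ordering of Rényi divergences yields Blackwell dominance in large samples [11], [7]. Equality in law is trivial in that setting, since it forces equal marginals. Dependent variables whose sum has the law of an independent sum are constructed in [9], but there the dependence can be designed freely. To our knowledge the present question has not been studied.

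Our methods have two sources. One is the theory of eventually positive polynomials, due to Pólya [13] and Handelman [10], together with the local-to-global principle of Einsiedler, Mouat and Tuncel [6] for modules of polynomials. Proposition 4.1 is an analogue of that principle for general measures, and needs no conditions at infinity. The other is the device of making a signed measure positive by convolving it with a slowly varying kernel [14], [12].

As for notation, $\mathcal M$ denotes the algebra of signed measures $f$ on $\mathbb R^d$ with $\int e^{c\|x\|}|f|(dx)<\infty$ for all $c$. *Products and powers of measures are convolutions.* The transform $\hat f(\lambda)=\int e^{\langle\lambda,x\rangle}f(dx)$ is real analytic and determines $f$. The set of probability vectors on a finite set $A$ is $\Delta(A)$.

## 2 The Controlled Model

We use the model of [15]. The sources are distributions $P_u$ on $\mathbb R^d$, indexed by a finite set $\mathcal U$. A policy selects $u_n$ from the past actions and samples, possibly at random. Given $u_n$ and the past, $X_n$ has law $P_{u_n}$. Put $S_n=X_1+\dots+X_n$.

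Let $Q$ be a further distribution, the *target*. Write $\Lambda_u=\log\hat P_u$ and $\Lambda=\log\hat Q$, and let $\mu_u$ and $\mu$ be the means. The following is in force throughout.

**Assumption A.** $Q$ and all the $P_u$ belong to $\mathcal M$.

We call $Q$ *imitable* if, under some policy, $S_n$ has law $Q^n$ for all large $n$.

We call $Q$ *imitable from a random start* if there are a random vector $Z$ with law $F\in\mathcal M$, revealed before the first action, and a policy under which $Z+S_n$ has law $FQ^n$ for all $n\ge1$.

The basic condition concerns a nonempty set $V\subset\mathcal U$, which will be the set of sources actually used.

**(W)** There are smooth functions $q_u:\mathbb R^d\to(0,1]$, $u\in V$, with sum $1$, such that
$$\hat Q(\lambda)=\sum_{u\in V}q_u(\lambda)\hat P_u(\lambda)\quad\text{for all }\lambda .$$

In particular, (W) implies $\min_u\Lambda_u\le\Lambda\le\max_u\Lambda_u$.

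## 3 Preliminaries

We first translate the problem into the algebra $\mathcal M$. Write $f\to f'$ if
$$f=\sum_u f_u,\qquad f'=\sum_u f_uP_u\qquad\text{for some measures }f_u\ge0 .$$
If the current position has law $f$, then choosing $u$ with probability $df_u/df$, evaluated at that position, gives the next position the law $f'$. Conversely, successive laws are related in this way under any policy: take for $f_u$ the law of the position on the event that the next action is $u$ (cf. [4]). Note that $f\to f'$ implies $hf\to hf'$ for every $h\ge0$.

Put $g_u=P_u-Q$. A *relation* on $V$ is a vector $\theta\in\mathcal M^V$ with $\sum_{u\in V}\theta_ug_u=0$. It is *positive* if each $\theta_u$ is a nonzero nonnegative measure.

**Lemma 3.1**

(i) *$Q$ is imitable from a random start if and only if some nonempty $V$ carries a positive relation.*

(ii) *If $S_n$ has law $Q^n$ for one $n\ge1$, the set of actions used with positive probability up to time $n$ carries a positive relation.*

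(iii) *If $V$ carries a positive relation, it satisfies* (W).

**Proof:** (i) The statement $F\to FQ$ says that $F$ is the sum of the components of a nonnegative relation. It implies $FQ^n\to FQ^{n+1}$ for all $n$.

(ii) Let $f_k=\sum_uf_{k,u}$ be the law of $S_k$, split according to the next action. Then $f_{k+1}-f_kQ=\sum_uf_{k,u}g_u$. Telescoping, as in the catalyst construction of [5], gives
$$0=f_n-Q^n=\sum_u\Big(\sum_{k<n}f_{k,u}Q^{n-1-k}\Big)g_u .$$

(iii) Take $q_u=\hat\theta_u/\sum_v\hat\theta_v$. $\square$

Next we recall a positivity theorem. Let $A\subset\mathbb Z^d$ be finite, with $A-A$ generating $\mathbb Z^d$. Let $A_n$ be its $n$-fold sumset and $R_n$ the space of signed measures on $A_n$. Then $R=\bigoplus_nR_n$ is a graded ring.

Let $w(\lambda)\in\Delta(A)$ be proportional to $(e^{\langle\lambda,a\rangle})_{a\in A}$, and let $K$ be the closure of $w(\mathbb R^d)$. Two descriptions of $K$ are standard ([2], Chapter 9; [8], Theorem 3.2).

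- It consists of the points of $\Delta(A)$ proportional to $(\mathbf 1\{a\in\Phi\}e^{\langle\lambda,a\rangle})_a$, where $\Phi$ is a face of $\operatorname{conv}A$.
- It is the common zero set in $\Delta(A)$ of finitely many real forms $b_i$.

Let $\partial K$ be the part of $K$ coming from proper faces. It is the set of limit points of $w(\lambda)$ as $\|\lambda\|\to\infty$.

Every $f\in R_n$ equals $\varphi((\delta_a)_{a\in A})$ for a form $\varphi$ of degree $n$. For $w\in K$ put $f(w)=\varphi(w)$. This does not depend on the choice of $\varphi$, since at $w(\lambda)$ it equals $\hat f(\lambda)/(\sum_ae^{\langle\lambda,a\rangle})^n$. Write $f\succ0$ if $f(w)>0$ on $K$.

**Theorem 3.1** (Pólya, Handelman) *If $f\succ0$ and $B$ is a distribution with support $A$, then $B^mf\ge0$ for all large $m$.*

**Proof:** Let $\beta(w)=\sum_aB(a)w_a$. Choose exponents that make $\beta^r\varphi+C\sum_i\beta^{r_i}b_i^2$ homogeneous. For large $C$ this form is positive on all of $\Delta(A)$. By Pólya's theorem [13], applied in the variables $B(a)w_a$, its product with every large power of $\beta$ has nonnegative coefficients. Now substitute $\delta_a$ for $w_a$, which sends each $b_i$ to $0$. $\square$

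## 4 Exact Imitation – Random Start

By Lemma 3.1, condition (W) is necessary for either kind of imitation. This section establishes the converse for a random start.

**Theorem 4.1** *Suppose that $d=1$, or that $Q$ and the $P_u$ have finite supports in $\mathbb Z^d$. Then $Q$ is imitable from a random start if and only if some $V$ satisfies* (W).

**Theorem 4.2** *Let $d$ and the sources be arbitrary. Suppose that $\mu$ is interior to $\operatorname{conv}\{\mu_u\}$ and that*
$$\min_u\Lambda_u(\lambda)<\Lambda(\lambda)<\max_u\Lambda_u(\lambda)\qquad\text{for all }\lambda\ne0 .$$
*Then $\mathcal U$ carries a positive relation. In particular, $Q$ is imitable from a random start.*

Both proofs rest on the next result, which allows us to treat one value of $\lambda$ at a time, using signed measures. Call a relation $\theta$ *positive at* $\lambda$ if $\hat\theta_u(\lambda)>0$ for all $u\in V$.

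**Proposition 4.1** *If for every $\lambda$ some relation on $V$ is positive at $\lambda$, then $V$ carries a positive relation.*

**Proof:** Choose a locally finite smooth partition of unity $\{\chi_j\}_{j\ge1}$ on $\mathbb R^d$, with compact supports, and relations $\theta^j$ that are positive at each point of $\operatorname{supp}\chi_j$. Let $L_j\ge1$ be a Lipschitz constant of $\chi_j$. Rescale $\theta^j$ so that $L_j\sum_u\int e^{j\|y\|}|\theta^j_u|(dy)\le2^{-j}$. Then $\Theta=\sum_{j,u}L_j|\theta_u^j|$ belongs to $\mathcal M$. The functions
$$b(\lambda)=\min_{u\in V}\sum_j\chi_j(\lambda)\hat\theta^j_u(\lambda),\qquad C(\lambda)=\int(2\|y\|+\|y\|^2)e^{\langle\lambda,y\rangle}\Theta(dy)$$
are continuous, and $b>0$. Hence
$$\varepsilon(t)=\min_{\|\lambda\|\le t}\frac{b(\lambda)}{1+C(\lambda)}$$
is continuous, positive and non-increasing.

We build a kernel whose logarithmic gradient changes at a speed governed by $\varepsilon$. Let $\rho$ be the inverse of the increasing bijection $t\mapsto t/\varepsilon(t)$ of $[0,\infty)$, and put
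$$\psi(x)=\int_0^{\|x\|}\rho(r)\,dr .$$
This function is convex, $C^1$ and superlinear, so $e^{-\psi(x)}dx\in\mathcal M$. Moreover $\nabla\psi(x)=\kappa(\|x\|)x$, where $\kappa=\varepsilon\circ\rho$.

Since $\kappa$ is non-increasing and $r\kappa(r)=\rho(r)$ is increasing, we have $|\kappa(r)-\kappa(r')|\,r'\le\kappa(r)|r-r'|$ for all $r,r'\ge0$. Fix $x$, and write $\lambda=\nabla\psi(x)$ and $\varepsilon=\varepsilon(\|\lambda\|)=\kappa(\|x\|)$. It follows that for every $y$,
$$\|\nabla\psi(x-y)-\lambda\|\le2\varepsilon\|y\|,\qquad 0\le\psi(x-y)-\psi(x)+\langle\lambda,y\rangle\le\varepsilon\|y\|^2 .\tag{4.1}$$

Now define the densities
$$F_u(x)=\sum_j\int\chi_j(\nabla\psi(x-y))\,e^{-\psi(x-y)}\,\theta^j_u(dy).$$
The series is dominated by the convolution of $e^{-\psi}$ with $\Theta$, so it converges absolutely and $F_u\in\mathcal M$. Its $j$-th term is $\theta_u^j$ convolved with a function that does not depend on $u$. Hence $(F_u)$ is a relation.

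By (4.1),
$$\Big|\chi_j(\nabla\psi(x-y))e^{\psi(x)-\psi(x-y)}-\chi_j(\lambda)e^{\langle\lambda,y\rangle}\Big|\le\varepsilon L_j(2\|y\|+\|y\|^2)e^{\langle\lambda,y\rangle}.$$
Integrating against $|\theta_u^j|$ and summing over $j$ yields
$$e^{\psi(x)}F_u(x)\ge b(\lambda)-\varepsilon(\|\lambda\|)C(\lambda)>0 .\qquad\square$$

Relations that are positive at a given point can be found by linear algebra.

**Lemma 4.1** *Suppose that $\hat g_u=\sum_{i=1}^rp_i\,\hat t_{ui}$ for $u\in V$, where the $p_i$ are functions and $t_{ui}\in\mathcal M$. Suppose that the matrix $\hat t(\lambda_0)$ has rank $r$, and that $q^{T}\hat t(\lambda_0)=0$ for a vector $q$ with positive entries. Then some relation on $V$ is positive at $\lambda_0$.*

**Proof:** Working over the commutative ring $\mathcal M$, put
$$\theta=\det(t^Tt)\,q-t\operatorname{adj}(t^Tt)\,t^Tq .$$
Then $t^T\theta=0$, so $\theta$ is a relation. Its transform at $\lambda_0$ is a positive multiple of $q$. $\square$

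The required factorizations come from the identity
$$\hat f(\lambda)-\hat f(\lambda_0)=\sum_{i=1}^d(\lambda-\lambda_0)_i\int\!\!\int_0^1x_i\,e^{(1-s)\langle\lambda_0,x\rangle}e^{\langle\lambda,sx\rangle}\,ds\,f(dx).\tag{4.2}$$
The $i$-th double integral is the transform of an element of $\mathcal M$, and it equals $\partial_i\hat f(\lambda_0)$ at $\lambda=\lambda_0$.

**Proof of Theorem 4.2:** At $\lambda_0\neq0$ the numbers $\hat g_u(\lambda_0)$ take both signs, so Lemma 4.1 applies with $r=1$ and $t=g$. At $\lambda_0=0$, (4.2) gives a factorization with $r=d$ in which the rows of $\hat t(0)$ are $\mu_u-\mu$. Since $\mu$ is an interior point, these rows span $\mathbb R^d$ and have a vanishing combination with positive coefficients. Lemma 4.1 applies again, and Proposition 4.1 completes the proof. $\square$

**Proof of Theorem 4.1:** Assume (W) and fix $\lambda_0$. By Proposition 4.1 and Lemma 3.1, it suffices to find a relation that is positive at $\lambda_0$. We may assume that the $g_u$, $u\in V$, are not all zero.

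Let $d=1$, and let $N\ge0$ be the least order of vanishing of the $\hat g_u$ at $\lambda_0$. Repeated use of (4.2) gives $\hat g_u=(\lambda-\lambda_0)^N\hat t_u$ with $\hat t(\lambda_0)\ne0$. By (W) and continuity, $\sum_uq_u(\lambda_0)\hat t_u(\lambda_0)=0$. Thus Lemma 4.1 applies.

In the lattice case the $\hat g_u$ are Laurent polynomials in $z=(e^{\lambda_1},\dots,e^{\lambda_d})$. Let $z_0$ correspond to $\lambda_0$. By (W), the Taylor series of the $q_u$ form a relation among these polynomials with coefficients in $\mathbb R[[z-z_0]]$. This ring is a completion of the Noetherian ring of Laurent polynomials, and is therefore flat over it. So the formal relation is a finite combination of polynomial relations, with power series as coefficients. Replace those coefficients by their constant terms. The result is a finitely supported lattice relation $\theta$ with $\hat\theta(\lambda_0)=q(\lambda_0)$. $\square$

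**Remarks:**

1. For $d=1$ the proof gives a sign test. Unless all $g_u$, $u\in V$, are zero, (W) holds if and only if at every $\lambda$ the derivatives $\hat g_u^{(N)}(\lambda)$ take both signs. Here $N=N(\lambda)$ is the least order at which they do not all vanish.

2. Example 5.1 of [15] has $P_1=0.9\delta_{-1}+0.1\delta_9$ and $P_2=0.1\delta_{-9}+0.9\delta_1$. From a random start, these sources imitate *exactly the distributions on $[-9,9]$ with mean $0$ and variance $9$*. Necessity follows from $\min_u\Lambda_u\le\Lambda\le\max_u\Lambda_u$. For sufficiency, let $Q\ne P_1,P_2$ be such a distribution, and let $\phi'''>0$. Quadratic interpolation of $\phi$ at the nodes $(-1,-1,9)$ and $(-9,1,1)$ gives $\int\phi\,dP_2<\int\phi\,dQ<\int\phi\,dP_1$. Taking $\phi(x)=x^3$ and $\phi(x)=\lambda e^{\lambda x}$, $\lambda\neq0$, verifies the sign test.

The controller can also generate the starting point privately. This gives a pathwise statement, in which the target may itself be controlled.

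**Corollary 4.1** *Let $\{Q_v\}$ be finitely many targets, each imitable from a random start. There is a distribution $F\in\mathcal M$ with the following property. For every policy on the sources $\{Q_v\}$, with partial sums $T_n$, there are a policy on $\{P_u\}$ and a coupling such that*
$$S_n-T_n=Z_n-Z_0\quad\text{for all }n,$$
*where each $Z_n$ has law $F$.*

**Proof:** Let $F$ be the convolution of the starting laws, so that $F\to FQ_v$ for every $v$. Draw $Z_0$ from $F$. Suppose inductively that $Z_n$ has law $F$ and is independent of the simulated history $(v_1,Y_1,\dots,v_n,Y_n)$.

Draw $v=v_{n+1}$ from the given policy, and choose $u_{n+1}$ from $Z_n$ according to the step $F\to FQ_v$. Given the simulated history and $v$, the vector $Z_n+X_{n+1}$ has law $FQ_v$. Draw $(Z_{n+1},Y_{n+1})$ from the product measure $F\otimes Q_v$, conditioned to have this sum. This continues the induction, with $T_n=Y_1+\dots+Y_n$.

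The conditional law of $u_{n+1}$ given the past actions and samples defines the required policy. $\square$

Thus $\sup_nP\{\|S_n-T_n\|>r\}$ decays faster than any exponential in $r$. By the Borel–Cantelli lemma, $S_n-T_n=o(\log n)$ almost surely. By Bártfai's theorem [3], two i.i.d. walks with different marginals in $\mathcal M$ cannot be coupled this closely.

## 5 Exact Imitation – Fixed Start

It is natural to guess that the random start can be dropped for large $n$. The following example refutes this, and shows that one more source can remove the obstruction.

**Example 5.1.** On $\{0,1,2\}$ let
$$Q=\tfrac14(1,2,1),\quad P_+=\tfrac1{48}(9,20,19),\quad P_-=\tfrac1{48}(19,20,9),\quad P_0=\tfrac13(1,1,1).$$
In terms of generating functions, $P_\pm=Q+\frac1{24}(1-z)^2\mp\frac5{48}(1-z^2)$.

Suppose that $S_n$ has law $Q^n$. Choose $P_+$ with probability $\frac12+\frac15(1-S_n/n)$, and $P_-$ otherwise. Since
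$$E\big[(1-S_n/n)z^{S_n}\big]=Q(z)^n\,\frac{1-z}{1+z},$$
the two correction terms cancel, and $S_{n+1}$ has law $Q^{n+1}$. So $P_\pm$ imitate $Q$ from a random start. They cannot do so from the origin: $P_\pm(-1)=1/6$ forces $E(-1)^{S_n}=6^{-n}$ under every policy, whereas $Q(-1)=0$.

Now add $P_0$. Roll it first, and then roll $P_+$, $P_0$ or $P_-$ according as $X_1=0$, $1$ or $2$. This gives $S_2$ the law $\frac1{16}(1,4,6,4,1)=Q^2$. Continuing as above, $S_n$ has law $Q^n$ for all $n\ge2$. Feedback is essential, because each source has larger variance than $Q$.

For the rest of this section we make the following assumption, and use the notation of Section 3.

**Assumption B.** $Q$ and all the $P_u$ have the same finite support $A\subset\mathbb Z^d$, and $A-A$ generates $\mathbb Z^d$.

The last requirement is only a choice of coordinates. Given $V$, fix $u_0\in V$ and put $P=P_{u_0}$. Let $\mathfrak a$ be the homogeneous ideal of $R$ generated by the differences $P_u-P$, $u\in V$. Its part of degree $n$ is
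$$\mathfrak a_n=\Big\{\sum_{u\in V}\eta_uP_u:\ \eta_u\in R_{n-1},\ \sum_{u\in V}\eta_u=0\Big\}.$$
We need a divisibility condition and a separation condition.

**(D)** $Q^n-P^n\in\mathfrak a_n$ for all large $n$.

**(S)** At every $w\in\partial K$, the numbers $g_u(w)$, $u\in V$, take both signs.

Equivalently, (S) says that $\max_V\Lambda_u-\Lambda$ and $\Lambda-\min_V\Lambda_u$ have positive lower limits as $\|\lambda\|\to\infty$.

**Theorem 5.1**

(i) *If $Q$ is imitable, some $V$ satisfies* (W) *and* (D).

(ii) *If some $V$ satisfies* (W), (D) *and* (S), *then $Q$ is imitable, by a policy that depends only on the time and the current sum.*

**Proof:** (i) Let $V$ be the set of actions ever used with positive probability. Lemma 3.1 gives (W). The laws $f_k$ of $S_k$ satisfy $f_{k+1}=\sum_uf_{k,u}P_u\equiv f_kP$ modulo $\mathfrak a$. Hence $f_n\equiv P^n$, which gives (D).

(ii) We first show that for each $B\in\{P,Q\}$ there are $r$ and $\theta_u\in R_r$, $u\in V$, with
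$$\theta_u\succ0,\qquad\sum_u\theta_u=B^r,\qquad\sum_u\theta_uP_u=B^rQ .\tag{5.1}$$
Let $\mathcal R$ be the algebra of functions $f(w)/B(w)^n$ on $K$, where $f\in R_n$ and $n\ge0$. By the Stone–Weierstrass theorem it is dense in $C(K)$. Put $\gamma_u=g_u/B\in\mathcal R$ and
$$\mathcal S=\Big\{\tau\in\mathcal R^V:\ \sum_u\tau_u=1,\ \sum_u\tau_u\gamma_u=0\Big\}.$$
After clearing denominators, (5.1) asks for an element of $\mathcal S$ whose components are positive on $K$.

The set $\mathcal S$ is nonempty. Indeed, (D) gives $B^n(Q-P)\equiv Q^{n+1}-P^{n+1}\equiv0$ for large $n$. So $B^n(Q-P)=\sum_u\eta_uP_u$ with $\eta_u\in R_n$ and $\sum_u\eta_u=0$. Then $\tau^0_u=\mathbf 1\{u=u_0\}+\eta_u/B^n$ defines an element of $\mathcal S$.

For each $w\in K$ there is $\sigma\in\mathcal R^V$ with $\sum_u\sigma_u\gamma_u=0$ and all $\sigma_u(w)>0$. There are two cases.

- If $w=w(\lambda_0)$, take the finitely supported relation from the proof of Theorem 4.1. Every finite subset of $\mathbb Z^d$ has a translate inside some $A_n$, because $A-A$ generates $\mathbb Z^d$. Translate the relation into $R_n^V$ and divide by $B^n$.
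- If $w\in\partial K$, then (S) provides a positive vector $q$ with $\sum_uq_u\gamma_u(w)=0$. Take $\sigma_u=q_u\sum_v\gamma_v^2-\gamma_u\sum_vq_v\gamma_v$.

Normalize so that $\sum_u\sigma_u(w)=1$. Then $\sigma+(1-\sum_u\sigma_u)\tau^0$ belongs to $\mathcal S$ and is positive near $w$.

By compactness there are $\tau^1,\dots,\tau^J\in\mathcal S$ and a continuous partition of unity $\chi_1,\dots,\chi_J$ such that $\sum_j\chi_j\tau^j$ is positive on $K$. Approximate the $\chi_j$ uniformly by elements of $\mathcal R$ with sum $1$. The resulting combination lies in $\mathcal S$ and is still positive. This proves (5.1).

By Theorem 3.1, after multiplying by a large power of $B$ we may also assume that $\theta_u\ge0$ as measures. Denote the data for $B=P$ by $(r,\theta)$, and those for $B=Q$ by $(s,\theta')$. Then
$$P^rQ^j\to P^rQ^{j+1}\quad(j\ge0),\qquad Q^n\to Q^{n+1}\quad(n\ge s).\tag{5.2}$$

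It remains to replace the factor $P^r$ by $Q^r$, which we do in many small steps. Taking $r$ large, we may write
$$Q^r-P^r=\sum_u\eta_uP_u,\qquad\eta_u\in R_{r-1},\qquad\sum_u\eta_u=0 .$$
For $0\le i\le N$ put
$$h_i=\Big(1-\frac iN\Big)P^r+\frac iN\,Q^r,\qquad f_{i,u}=h_i\theta'_u+\frac1N\,\eta_uQ^{s+1}\in R_{r+s}.$$
For $i<N$ we have
$$\sum_uf_{i,u}=h_iQ^s,\qquad\sum_uf_{i,u}P_u=h_{i+1}Q^{s+1}.$$
On $K$, the functions $h_i\theta_u'$ have a positive lower bound independent of $i$ and $N$. Fix $N$ so large that all $f_{i,u}\succ0$. By Theorem 3.1, fix $m$ so that all $Q^mf_{i,u}\ge0$. Then
$$h_iQ^{s+m+i}\to h_{i+1}Q^{s+m+i+1},\qquad0\le i<N.\tag{5.3}$$

The policy samples $P$ for $r$ steps, and then uses (5.2) to reach $P^rQ^{s+m}$. It next uses (5.3) to reach $Q^{r+s+m+N}$ at time $r+s+m+N$. From then on it uses the second part of (5.2). $\square$

The two parts of the theorem match under a nondegeneracy assumption.

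**Assumption C.** For every $w\in\partial K$, the vectors $\sum_ag_u(a)w_a\,a$, taken over those $u$ with $g_u(w)=0$, are linearly independent.

**Corollary 5.1** *Under Assumption C, $Q$ is imitable if and only if some $V$ satisfies* (W) *and* (D).

**Proof:** We show that (W) implies (S). By continuity, $\max_Vg_u\ge0$ on $K$. Suppose that equality holds at $w\in\partial K$. Choose $\xi$ whose inner product with each vector in Assumption C is negative. The point proportional to $(w_ae^{t\langle\xi,a\rangle})_a$ lies in $K$, and for small $t>0$ all $g_u$, $u\in V$, are negative there. This is a contradiction. The minimum is treated in the same way. $\square$

**Remarks:**

1. For $d=1$, Assumption C says only that no source has the same mass as $Q$ at an endpoint of $A$. In any dimension, given $Q$, it holds for almost every choice of sources. This follows from the parametric form of Sard's theorem, since the masses on a proper face can be varied freely.

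2. Some boundary condition is needed. Take $Q=\frac13(1,1,1)$, $P_1=\frac16(3,1,2)$, $P_2=\frac16(2,1,3)$ and $P_3=\frac15(2,1,2)$. The sign test gives (W), and (D) holds because $Q$ is an affine combination of the sources. But the required mass $3^{-n}$ at $S_n=2n$ forces $u_1=1$, while the same mass at $S_n=0$ forces $u_1=2$.

3. Condition (D) is explicit when $A=\{0,\dots,\ell\}$ and the sources in $V$ do not all agree at $\ell$. Let $G$ be the greatest common divisor of the polynomials $P_u-P$. For large $n$, $\mathfrak a_n$ consists of the multiples of $G$ in $R_n$. So (D) says that at each complex root $\zeta$ of $G$, either $P(\zeta)=Q(\zeta)=0$, or $Q-P$ vanishes to at least the order of $G$.

We can now determine how many sources are needed. Let $\mathcal P$ be the open simplex of distributions with support $A$. Call $Q$ *strictly enclosed* if for some $\epsilon>0$ and all $\lambda$,
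$$\min_u\Lambda_u(\lambda)+\epsilon\min(1,\|\lambda\|)\le\Lambda(\lambda)\le\max_u\Lambda_u(\lambda)-\epsilon\min(1,\|\lambda\|).$$

**Theorem 5.2** *Let $|A|\ge d+2$ and $k=|\mathcal U|$.*

(i) *If $k\le d+1$, then for every choice of sources the imitable targets in $\mathcal P$ lie in a hyperplane section of $\mathcal P$.*

(ii) *If $k\ge d+2$, then for almost every choice of sources all strictly enclosed targets in $\mathcal P$ are imitable.*

(iii) *Arbitrarily close to any $Q_0\in\mathcal P$ there are $d+2$ sources that imitate every target in a neighborhood of $Q_0$.*

**Proof:** Let $\mathcal X$ be the Zariski closure of $\{[z^a]_{a\in A}:z\in(\mathbb C^*)^d\}$ in projective space. It is irreducible of dimension $d$, and its homogeneous coordinate ring is $R\otimes\mathbb C$. It lies in no hyperplane and $d<|A|-1$, so its degree is at least $2$. The point $e=[1:\dots:1]$ is a smooth point of $\mathcal X$. The linear forms $P_u-P$ vanish at $e$, with differentials $\mu_u-\mu_{u_0}$ along $\mathcal X$.

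(i) The mean of an imitable target lies in the affine hull of the $\mu_u$. This gives the claim unless the $\mu_u$ span $\mathbb R^d$ affinely. In that case $k=d+1$, and the $d$ hyperplanes $P_u=P$ meet $\mathcal X$ transversally at $e$. By Bézout's theorem they have another common point $w\in\mathcal X$.

An imitable $Q$ satisfies (D) for some $V$, hence also for $\mathcal U$. Thus $Q(w)^n=P(w)^n$ for all large $n$, and so $Q(w)=P(w)$. Since $w\ne e$, this is a nontrivial affine condition on $Q$.

(ii) For a linear form that vanishes at $e$, vanishing at a given $w\ne e$ is one further linear condition. Since $k-1>\dim\mathcal X$, the tuples $(P_u-P)_{u\ne u_0}$ with a common zero in $\mathcal X\setminus\{e\}$ lie in a proper algebraic subset. So do the tuples whose differentials at $e$ fail to span.

For all other tuples, the ideal $\mathfrak a$ for $V=\mathcal U$ defines the reduced point $e$. For large $n$, $\mathfrak a_n$ therefore contains every element of $R_n$ of total mass zero, and (D) holds for every $Q$. Strict enclosure gives (S) directly. It gives (W) by Theorem 4.2 and Lemma 3.1(iii). Theorem 5.1 now applies.

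(iii) Let $\Lambda$ and $\mu$ refer to $Q_0$. Take $d+2$ small vectors $\xi_u$ whose convex hull contains $0$ in its interior, and put $P_u(a)=Q_0(a)(1+\langle\xi_u,a-\mu\rangle)$. Then
$$e^{\Lambda_u(\lambda)-\Lambda(\lambda)}-1=\langle\xi_u,\nabla\Lambda(\lambda)-\mu\rangle .$$
The Hessian of $\Lambda$ is positive definite, so $\|\nabla\Lambda(\lambda)-\mu\|\ge c\min(1,\|\lambda\|)$ for some $c>0$. Hence $Q_0$ is strictly enclosed.

Strict enclosure survives small changes of the sources and the target. Indeed, multiplying the masses by factors within $e^{\pm\delta}$ changes a logarithmic m.g.f. by a function that vanishes at $0$, is bounded by $\delta$, and has gradient uniformly $O(\delta)$. Perturb the sources so that (ii) applies. $\square$

## 6 Controlled Hypothesis Testing

Consider two simple hypotheses and a finite set of experiments that may be chosen sequentially. By Theorem 6.1 of [15], feedback does not improve the Chernoff exponent. It can nevertheless reproduce exactly an experiment that is not in the set.

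Suppose that in each available experiment, and in a target experiment, the two distributions are mutually absolutely continuous. Suppose also that each log-likelihood ratio takes exactly the values $ha$, $a\in A$, where $h>0$ and $A$ is a finite interval of integers. Let $P_u$ and $Q$ be the laws of $a$ under the first hypothesis. Then $\Lambda_u(0)=\Lambda_u(h)=0$, and
$$D_u(\alpha)=\frac{\Lambda_u(\alpha h)}{\alpha(\alpha-1)}$$
is a normalized Rényi divergence. At $\alpha=0,1$ it extends continuously to the two Kullback–Leibler divergences. Define $D$ from $Q$ in the same way.

**Theorem 6.1** *Assume that:*

(a) *$\min_uD_u(\alpha)<D(\alpha)<\max_uD_u(\alpha)$ for all real $\alpha$;*

(b) *$\min_uP_u(a)<Q(a)<\max_uP_u(a)$ at both endpoints of $A$;*

(c) *the only nonzero complex points where the generating functions $P_u(z)$ all agree are $1$ and $e^h$.*

*Then there is a policy whose first $n$ stages are Blackwell equivalent to $n$ independent repetitions of the target experiment, for all large $n$.*

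**Proof:** Take $V=\mathcal U$. By (a), the sign test holds with $N=1$ at $\lambda=0,h$ and with $N=0$ elsewhere. This gives (W), and (b) is (S). By (a)–(c), the divisor $G$ of Remark 3 is $(z-1)(z-e^h)$. It divides $Q-P$, so (D) holds.

By Theorem 5.1, some policy gives $S_n$ the law $Q^n$ under the first hypothesis, for all large $n$. The log-likelihood ratio of the full record is $hS_n$, because the factors contributed by the policy cancel. Two-hypothesis experiments with the same law of the log-likelihood ratio are equivalent. $\square$

In particular, the two experiments have the same Bayes risk for every prior and every loss function. The conclusion is two-sided, whereas the large-sample comparisons of [11] and [7] give domination in one direction.

## 7 Concluding Remarks

Three questions are left open. First, for non-lattice or infinitely supported sources in dimension $d\ge2$, we have proved that (W) is necessary and that the strict condition of Theorem 4.2 is sufficient. We do not know whether (W) alone suffices. Second, imitation from the origin has been characterized only under Assumptions B and C. Unequal supports and continuous sources remain to be treated. Third, our proof gives no useful bound on the time at which exact imitation begins. It would be interesting to know how this time grows as the target approaches one of the two envelopes.
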